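# A SHORT PROOF OF THE UTILITY BOUND FOR PRIVATE WORST-CASE RATIO ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise worst-case ratio analysis chooses the projection that best separates the least separated pair of classes. Its differentially private version, DP-ESRA, comes with an end-to-end utility theorem, proved by combining concentration, perturbation and smoothing estimates. We show that the inequality of that theorem follows from one application of Cauchy–Schwarz, with probability one and at every sample size. The reason is that its error term is never smaller than the optimum. The theorem also states an order of magnitude for the error. The same argument proves this rate when the ridge lies below an explicit threshold, and a two-class example shows that it is false above that threshold. Since the original bound carries no information about the algorithm, we also give a short proof of a stronger one, which has explicit constants and a relative statistical error that vanishes as the sample grows.

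## 1 INTRODUCTION

Fisher's criterion judges a projection by the ratio of between-class to within-class scatter [6]. With several classes, one can form this ratio for every pair and maximize the smallest value [11]. The recent paper [1] calls this problem pairwise worst-case ratio analysis (PWCRA) and proposes a private method for it, DP-ESRA. The method adds Gaussian noise to the class statistics, as in [4], rebuilds the scatter matrices with a ridge, and minimizes a log-sum-exp smoothing of the criterion [2, 7].

The smoothing and perturbation results of [1] lead to its end-to-end utility bound, Theorem 4.5, which is the subject of this paper. The only proof we know is the one given there. It bounds three noise blocks and propagates them through the counts, means and scatters (Lemma 4.3), perturbs the ratios uniformly (Lemma 4.4), controls the smoothing (Lemma 3.1 and Proposition 3.2), and chains the results.

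The closest other work concerns private regression. Sheffet [8] treats the sufficient statistics as a single noisy second-moment matrix, and Wang [10] chooses a ridge from the noise scale and the smallest eigenvalue of the Gram matrix. Perturbation bounds for trace-ratio problems appear in [3, 5], where the object bounded is the optimal subspace.

Our contributions are the following.

(i) **A proof by one inequality.** Every ratio lies between zero and a Mahalanobis constant $\kappa$, and the error term of [1] is at least $\kappa$. This proves the bound with no probability, perturbation or smoothing. The estimate of the ratios is classical [6] and appears as (S66) in [1]. The new observation is that nothing else is needed.

(ii) **The exact range of the stated rate.** The order of magnitude announced in [1] fails for large ridges. We determine the threshold, and the proof in (i) covers every ridge up to it.

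(iii) **A short proof of an informative bound.** We replace $\kappa$ by the optimum, and the ridge in the denominator by the smallest within-class eigenvalue. One exact identity carries the noise to the scatters, and no sample-size hypothesis is required.

**Notation.** We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\Pi$ for the map that sets the negative eigenvalues of a symmetric matrix to zero. The feasible set is $\mathcal S=\{\mathbf T\in\mathbb R^{d\times m}:\mathbf T^T\mathbf T=\mathbf I\}$. There are $C$ classes and $K=C(C-1)/2$ pairs $i<j$. The ridge $\lambda_{\mathrm{reg}}$ of [1] is written $\lambda$.

## 2 PROBLEM FORMULATION

### 2.1 The criterion and the mechanism

Class $k$ has $n_k\ge n_{\min}\ge1$ samples, each of norm at most $R$. Let $\mathbf s_k$ be their sum and $\mathbf M_k$ the sum of their outer products, and put

$$\boldsymbol\mu_k=\mathbf s_k/n_k,\qquad \boldsymbol\Sigma_k=\mathbf M_k-\mathbf s_k\boldsymbol\mu_k^T,\qquad \boldsymbol\delta_{ij}=\boldsymbol\mu_i-\boldsymbol\mu_j,\qquad \mathbf S_{ij}=\boldsymbol\Sigma_i+\boldsymbol\Sigma_j .$$

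As in [1], every $\mathbf S_{ij}$ is assumed positive definite. Define

$$r_{ij}(\mathbf T)=\frac{\|\mathbf T^T\boldsymbol\delta_{ij}\|^2}{\operatorname{tr}(\mathbf T^T\mathbf S_{ij}\mathbf T)},\qquad \mathrm{OPT}=\max_{\mathbf T\in\mathcal S}\min_{i<j}r_{ij}(\mathbf T),\qquad \kappa=\max_{i<j}\boldsymbol\delta_{ij}^T\mathbf S_{ij}^{-1}\boldsymbol\delta_{ij}. \tag{1}$$

The mechanism releases $\hat n_k=n_k+\nu_k$, $\hat{\mathbf s}_k=\mathbf s_k+\boldsymbol\xi_k$ and $\widehat{\mathbf M}_k=\mathbf M_k+\mathbf E_k$. The matrices $\mathbf E_k$ are symmetric, and apart from this symmetry all noise entries are independent $\mathcal N(0,\sigma^2)$ variables. For a privacy budget $(\varepsilon,\delta)$ and $R\ge1$, the scale $\sigma$ has order $R^2\sqrt{\log(1/\delta)}/\varepsilon$. Given $\lambda>0$, one forms

$$\tilde n_k=\max\{\hat n_k,1\},\quad \hat{\boldsymbol\mu}_k=\hat{\mathbf s}_k/\tilde n_k,\quad \mathbf A_k=\widehat{\mathbf M}_k-\hat{\boldsymbol\mu}_k\hat{\mathbf s}_k^T,\quad \widehat{\mathbf S}_{ij}=\Pi(\mathbf A_i)+\Pi(\mathbf A_j)+\lambda\mathbf I .$$

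The private ratios $\hat r_{ij}$ are defined as in (1), using $\hat{\boldsymbol\delta}_{ij}=\hat{\boldsymbol\mu}_i-\hat{\boldsymbol\mu}_j$ and $\widehat{\mathbf S}_{ij}$. For a temperature $\tau>0$, let $\widehat{\mathbf T}$ be a global minimizer over $\mathcal S$ of

$$\widehat F(\mathbf T)=\tau\log\sum_{i<j}\exp\big(-\hat r_{ij}(\mathbf T)/\tau\big). \tag{2}$$

### 2.2 The utility statement

Theorem 4.5 of [1] asserts that, with probability at least $1-\gamma$,

$$\min_{i<j}r_{ij}(\widehat{\mathbf T})\ \ge\ \mathrm{OPT}-2\,\Xi-\tau\log K . \tag{3}$$

The error term is fixed in equation (16) and Appendix H.3 of [1] as

$$\Xi=\frac{e_b+\kappa\,(2e_w+\lambda)}{\lambda}, \tag{4}$$

where $e_b,e_w\ge0$ are bounds on the errors of the between-class and within-class scatters. The theorem adds an order of magnitude, according to which one may take in (3)

$$\Xi=\frac{c\,\Lambda\,(1+\kappa)}{\lambda},\qquad \Lambda=\frac{R^2\sqrt{d\log(1/\delta)}}{\varepsilon}\Big(1+\frac1{n_{\min}}\Big), \tag{5}$$

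with $c>0$ collecting absolute constants and logarithmic factors. We treat both forms.

## 3 THE UTILITY BOUND, A PROOF BY ONE INEQUALITY

**Theorem 3.1** (End-to-end utility)**.** *Inequality* (3) *holds for every outcome of the noise whenever $\Xi\ge\kappa/2$. In particular, it holds with* (4) *for all values of the parameters, and with* (5) *whenever $\lambda\le2c\Lambda$ (proved in Appendix A).*

The whole argument is the chain $0\le r_{ij}\le\kappa\le2\Xi$. It also shows that the right-hand side of (3) is non-positive in these cases, so that every projection satisfies the bound.

The passage from (4) to (5) in [1] loses the summand $\kappa\lambda/\lambda=\kappa$. The next result shows that no other proof can justify (5) for the remaining ridges.

**Proposition 3.2** (Sharpness of the threshold)**.** *Let $C=2$, $m=1$ and $d\ge2$. Fix $R,\sigma>0$, and let both classes have size $2dN$ for an arbitrary integer $N\ge1$.*

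(a) *If $\lambda>2c\Lambda$, there is a sequence of datasets along which the probability of* (3)*, with $\Xi$ as in* (5)*, tends to zero.*

(b) *There is a fixed dataset on which the probability of* (3) *tends to zero as $\lambda\to\infty$, for any deterministic error term satisfying $\Xi\to0$.*

*Both parts are proved in Appendix B.*

By part (a), for $c$ depending only on the public parameters, the condition $\lambda\le 2c\Lambda$ cannot be relaxed even in its constant. Part (b) refutes the unrestricted rate even if $c$ hides logarithms of $\lambda$ or of data-dependent quantities. Since $N$ is arbitrary, the sample-size hypothesis in Lemma 4.3 of [1] excludes neither example.

## 4 AN INFORMATIVE UTILITY BOUND

There are two natural ways to obtain a bound with content. One can keep the benchmark $\mathrm{OPT}$ and measure the ridge against the scatter of the data, or one can include the ridge in the benchmark. A single proof handles both.

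For $0\le a\le\lambda$, define $r^a_{ij}$ and $\mathrm{OPT}_a$ by (1) with $\mathbf S_{ij}+a\mathbf I$ in place of $\mathbf S_{ij}$. The algorithm is unchanged. Let $\omega>0$ be the smallest eigenvalue among all the $\mathbf S_{ij}$. For $\gamma\in(0,1)$, put $L=\log(4C/\gamma)$ and

$$g=4\sigma\sqrt{(d+1)\log9+L}+R\sigma\sqrt{2L},\qquad e_b=\frac{24Rg}{n_{\min}},\qquad e_w=2(1+3R)\,g. \tag{6}$$

**Theorem 4.1** (Utility relative to the optimum)**.** *With probability at least $1-\gamma$, for every $a\in[0,\lambda]$,*

$$\min_{i<j}r^a_{ij}(\widehat{\mathbf T})\ \ge\ \mathrm{OPT}_a-2\,\Xi_a-\tau\log K,\qquad \Xi_a=\frac{e_b+(2e_w+\lambda-a)\,\mathrm{OPT}_a}{\omega+a} \tag{7}$$

*(proved in Appendix C).*

For $R\le\sqrt d$, the quantities $e_b$ and $e_w$ in (6) satisfy the bounds stated in Lemma 4.3 of [1], up to constants and a factor $\sqrt L$. For larger $R$ the second term of $g$, which is the noise in the counts, can dominate. That contribution is also present in equation (S60) of [1]. We now compare (7) with the term $\Xi$ of (4), using the same $e_b$ and $e_w$.

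**The original benchmark.** Take $a=0$. If $\lambda\le\omega$, then $\Xi_0\le\Xi$ because $\mathrm{OPT}\le\kappa$. If $\lambda>\omega$, both lower bounds are non-positive. Hence (7) always implies (3) with (4).

To see that (7) is strictly stronger, take a dataset with $\mathrm{OPT}>0$ and repeat every sample $N$ times, keeping $\sigma$, $\lambda$ and $\gamma$ fixed. Then $\omega$ and $n_{\min}$ are multiplied by $N$ and $\mathrm{OPT}$ is divided by $N$, so $\Xi_0/\mathrm{OPT}=O(1/N)$. With $\tau=o(1/N)$, the private projection attains $(1-o(1))\,\mathrm{OPT}$ with probability at least $1-\gamma$.

**The regularized benchmark.** Take $a=\lambda$. Then

$$\Xi_\lambda\le\frac{e_b+2\kappa e_w}{\lambda}=\Xi-\kappa .$$

The summand lost in [1] can therefore be deleted for every ridge, provided that the ridge is included in the benchmark.

## 5 LIMITATIONS

We do not prove the rate (5) for all ridges, since Proposition 3.2 shows that it is false. Theorem 4.1 concerns a global minimizer, as does the theorem of [1], and its constants are not optimized. Its proof keeps the outline of [1], namely concentration followed by a comparison of the two problems, and shortens the steps. The privacy and convergence theorems of [1] are separate statements, which we neither use nor revisit.

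## 6 CONCLUSION

The utility theorem for DP-ESRA follows from Cauchy–Schwarz over the entire range of ridges in which it is valid. A guarantee that distinguishes the private solution from an arbitrary projection needs a smaller error term. Theorem 4.1 supplies one, using Gaussian tails, an exact identity and a multiplicative comparison of the ratios.

## SUPPLEMENTARY MATERIAL

The three proofs are independent of one another, and none assumes a result of [1].

## A PROOF OF THEOREM 3.1

*Proof.* For each column $\mathbf t$ of any $\mathbf T\in\mathcal S$, Cauchy–Schwarz gives

$$(\mathbf t^T\boldsymbol\delta_{ij})^2\le(\boldsymbol\delta_{ij}^T\mathbf S_{ij}^{-1}\boldsymbol\delta_{ij})(\mathbf t^T\mathbf S_{ij}\mathbf t)\le\kappa\,\mathbf t^T\mathbf S_{ij}\mathbf t .$$

Summing over the columns gives $r_{ij}(\mathbf T)\le\kappa$, and so $\mathrm{OPT}\le\kappa\le2\Xi$. The right-hand side of (3) is therefore at most zero, and the left-hand side is at least zero. Finally, (4) is at least $\kappa$, and (5) is at least $\kappa/2$ when $\lambda\le2c\Lambda$. ■

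## B PROOF OF PROPOSITION 3.2

*Proof.* There is only one pair, so we drop its index, and $\log K=0$.

*Step 1, the data.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis and let $0\le h\le R/2$. Centre the two classes at $\pm\frac R2\mathbf e_1$. Around each centre, place $N$ samples at each of the $2d$ displacements $\pm h\mathbf e_1,\pm\frac R2\mathbf e_2,\dots,\pm\frac R2\mathbf e_d$. All samples have norm at most $R$, and

$$\boldsymbol\delta=R\,\mathbf e_1,\qquad \mathbf S=N\operatorname{diag}(4h^2,R^2,\dots,R^2).$$

For $h>0$ the matrix $\mathbf S$ is positive definite, and for a unit vector $\mathbf t$,

$$r(\mathbf t)=\frac{R^2t_1^2}{N\big(4h^2t_1^2+R^2(1-t_1^2)\big)},\qquad \mathrm{OPT}=\kappa=\frac{R^2}{4Nh^2}. \tag{S1}$$

The maximum is attained only at $\pm\mathbf e_1$.

*Step 2, the private direction.* Use the same noise for all $h$ and $\lambda$, and put $\mathbf y=\widehat{\mathbf S}^{-1}\hat{\boldsymbol\delta}$. Because of the ridge, $\mathbf y$ is defined and continuous in $h$ on the closed interval $[0,R/2]$. When $\mathbf y\ne\mathbf 0$, the equality case of Cauchy–Schwarz gives $\widehat{\mathbf T}=\pm\mathbf y/\|\mathbf y\|$.

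We claim that $y_2\ne0$ almost surely, for each fixed $h\ge0$ and $\lambda>0$. The map $(\hat n_k,\hat{\mathbf s}_k,\widehat{\mathbf M}_k)\mapsto(\hat n_k,\hat{\mathbf s}_k,\mathbf A_k)$ translates the last block by a symmetric matrix depending on the first two. It preserves Lebesgue measure, so the new variables have a joint density. Once the $\hat n_k$ and $\mathbf A_k$ are fixed, so is $\widehat{\mathbf S}$, and

$$y_2=\mathbf e_2^T\widehat{\mathbf S}^{-1}\big(\hat{\mathbf s}_1/\tilde n_1-\hat{\mathbf s}_2/\tilde n_2\big)$$

is a non-zero linear function of $(\hat{\mathbf s}_1,\hat{\mathbf s}_2)$. The claim follows from Fubini's theorem.

*Step 3, part (a).* Let $h\downarrow0$. By (S1), $r(\widehat{\mathbf T})\le y_1^2/(Ny_2^2)$, which almost surely has a finite limit by Step 2 at $h=0$. With $\alpha=2c\Lambda/\lambda<1$, the right-hand side of (3) equals $(1-\alpha)\kappa-\alpha$ and tends to infinity. The indicator of (3) thus tends to zero almost surely, and so does its expectation by bounded convergence.

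*Step 4, part (b).* Fix $h=R/2$ and let $\lambda\to\infty$. Then $\lambda\mathbf y\to\hat{\boldsymbol\delta}$. Given the counts, $\hat{\boldsymbol\delta}$ is a non-degenerate Gaussian vector, so it is almost surely not a multiple of $\mathbf e_1$. Hence $r(\widehat{\mathbf T})$ almost surely converges to a number smaller than $\mathrm{OPT}$, while the right-hand side of (3) converges to $\mathrm{OPT}$. Bounded convergence applies again. ■

## C PROOF OF THEOREM 4.1

We use the standard net bound [9, Lemmas 5.2 and 5.4]: there is a set of at most $9^p$ unit vectors $\mathbf z\in\mathbb R^p$ such that every symmetric $p\times p$ matrix satisfies $\|\mathbf W\|\le2\max_{\mathbf z}|\mathbf z^T\mathbf W\mathbf z|$. Collecting the noise in one matrix is familiar from [8]. The formula for the error of the mean and the factor two for eigenvalue clipping also occur in [1]. The estimate of (2) is the usual one for log-sum-exp [2, 7].

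*Proof.* Put $\beta=e_b/(\omega+a)$ and $\theta=(2e_w+\lambda-a)/(\omega+a)$. We must show that every pair satisfies

$$r^a_{ij}(\widehat{\mathbf T})\ge(1-2\theta)\,\mathrm{OPT}_a-2\beta-\tau\log K. \tag{S2}$$

The right-hand side is non-positive if $\theta\ge1$. It is also non-positive if $g\ge Rn_{\min}/2$, since then $\mathrm{OPT}_a\le4R^2/(\omega+a)\le\beta$. We may therefore assume that $\theta<1$ and $g<Rn_{\min}/2$.

*Step 1, the noise.* Let

$$\mathbf W_k=\begin{pmatrix}\mathbf E_k&\boldsymbol\xi_k\\ \boldsymbol\xi_k^T&\nu_k\end{pmatrix}.$$

For a unit vector $\mathbf z$, the variable $\mathbf z^T\mathbf W_k\mathbf z$ is a centred Gaussian of variance at most $2\sigma^2$. The net bound gives $\Pr(\|\mathbf W_k\|>x)\le2\cdot9^{d+1}e^{-x^2/(16\sigma^2)}$, which equals $2e^{-L}$ when $x$ is the first term of $g$. Also $\Pr(|\nu_k|>\sigma\sqrt{2L})\le2e^{-L}$. Thus, with probability at least $1-4Ce^{-L}=1-\gamma$,

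$$\|\mathbf W_k\|+R|\nu_k|\le g\quad\text{for all }k. \tag{S3}$$

This event does not depend on $a$, and we assume it from now on.

*Step 2, an exact identity.* Fix a class and drop its index. Put $\boldsymbol\zeta=\hat{\mathbf s}-\tilde n\boldsymbol\mu=\boldsymbol\xi-(\tilde n-n)\boldsymbol\mu$. Since $\hat{\boldsymbol\mu}\hat{\mathbf s}^T=\hat{\boldsymbol\mu}(\tilde n\boldsymbol\mu+\boldsymbol\zeta)^T=\hat{\mathbf s}\boldsymbol\mu^T+\hat{\boldsymbol\mu}\boldsymbol\zeta^T$, we have

$$\hat{\boldsymbol\mu}-\boldsymbol\mu=\boldsymbol\zeta/\tilde n,\qquad \mathbf A-\boldsymbol\Sigma=\mathbf E-\boldsymbol\xi\boldsymbol\mu^T-\hat{\boldsymbol\mu}\boldsymbol\zeta^T. \tag{S4}$$

As $|\tilde n-n|\le|\nu|$, (S3) shows that $\mathbf E$, $\boldsymbol\xi$ and $\boldsymbol\zeta$ have norm at most $g$, and that $\tilde n\ge n_{\min}/2$. Hence

$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\le2g/n_{\min}\le R,\qquad \|\hat{\boldsymbol\mu}\|\le2R,\qquad \|\mathbf A-\boldsymbol\Sigma\|\le(1+3R)g=e_w/2 .$$

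Since $\boldsymbol\Sigma\succcurlyeq\mathbf 0$, no eigenvalue of $\mathbf A$ is below $-e_w/2$. Clipping therefore moves $\mathbf A$ by at most $e_w/2$, and $\|\Pi(\mathbf A)-\boldsymbol\Sigma\|\le e_w$.

*Step 3, the comparison.* For any pair and any $\mathbf T\in\mathcal S$, let $u,v$ be the numerator and denominator of $r^a_{ij}$, and $\hat u,\hat v$ those of $\hat r_{ij}$. Since $v\ge m(\omega+a)$, Step 2 gives

$$|\hat u-u|\le\|\hat{\boldsymbol\delta}_{ij}-\boldsymbol\delta_{ij}\|\,\|\hat{\boldsymbol\delta}_{ij}+\boldsymbol\delta_{ij}\|\le\frac{4g}{n_{\min}}\cdot6R\le\beta v,\qquad |\hat v-v|\le m(2e_w+\lambda-a)\le\theta v .$$

Dividing $\hat u=\hat r_{ij}\hat v$ by $v$ yields

$$r^a_{ij}-\beta\le(1+\theta)\,\hat r_{ij},\qquad (1-\theta)\,\hat r_{ij}\le r^a_{ij}+\beta. \tag{S5}$$

Let $\mathbf T^\star$ attain $\mathrm{OPT}_a$. Keep one term of the sum in (2) at $\widehat{\mathbf T}$, and bound all $K$ terms at $\mathbf T^\star$ by the first half of (S5). This gives

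$$\hat r_{ij}(\widehat{\mathbf T})\ge-\widehat F(\widehat{\mathbf T})\ge-\widehat F(\mathbf T^\star)\ge\frac{\mathrm{OPT}_a-\beta}{1+\theta}-\tau\log K .$$

Multiply by $1-\theta$ and apply the second half of (S5). Since $1-2\theta\le\frac{1-\theta}{1+\theta}\le1$, we obtain (S2). ■
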